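# Discrete log-concave distributions in higher dimensions: a class closed under marginals and convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability mass function on $\mathbb Z^d$ is extendible-log-concave (eLC) if its logarithm has a concave extension to $\mathbb R^d$. Unlike log-concavity on $\mathbb Z$ or on $\mathbb R^d$, this property is lost under marginalization and convolution. We construct a subclass of the eLC distributions, in all dimensions at once, that is closed under both operations. It is also closed under products, signed sums of disjoint groups of coordinates, conditioning on boxes, coordinatewise log-concave reweighting, and limits. It contains every log-concave distribution on $\mathbb Z$, and it approximates every log-concave density on $\mathbb R^d$ in total variation as the lattice is refined. No other integer linear map or reweighting can be added to the list of operations. As an application, the block counts of an Ising model are jointly eLC, in any external field, when the spectrum of the interaction matrix has width at most $1/20$.

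*Key words and phrases:* Convex extension, convolution, discrete convexity, log-concave, marginal distribution, Prékopa's theorem.

## 1 Introduction

Much of the value of log-concavity comes from its stability. On $\mathbb R^d$ it survives marginalization, conditioning and convolution (Prékopa, 1973). On $\mathbb Z$ it survives convolution (Keilson and Gerber, 1971).

For $\mathbb Z^d$, Jankowski and Tian (2018) proposed the eLC probability mass functions (PMFs) and studied their maximum likelihood estimator. They established closure under several operations, and they showed that rounding a log-concave random vector to the nearest lattice point gives an eLC PMF.

The two deepest continuous properties are missing, however. The uniform distribution on $\{(0,0),(2,1)\}$ is eLC, but its first marginal has a gap. The uniform distributions on $\{(0,0),(1,1)\}$ and $\{(1,0),(0,1)\}$ are eLC, but their convolution has a hole at $(1,1)$ (Murota, 2003, Example 3.15). These last two are limits of rounded uniform distributions on thin rectangles, so restricting attention to rounded vectors does not help. The same difficulty arises in the work of Fradelizi et al. (2024) on entropies of sums, which passes to a class defined by tail and variation bounds.

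This leaves a basic question. Is there a class of eLC PMFs that gives the usual notion on $\mathbb Z$, recovers all log-concave densities on fine lattices, and is closed under marginals, conditioning and convolution? The known candidates fail in different ways.

- Separable PMFs have independent coordinates.
- The M$^\natural$- and L$^\natural$-concave functions of Murota (2003) have mixed second differences of a prescribed sign, so each class misses many Gaussian limits.
- The discrete Prékopa–Leindler inequality of Klartag and Lehec (2019) needs a hypothesis on rounded midpoints that eLC functions need not satisfy.
- The closest earlier work concerns strongly log-concave, or Lorentzian, polynomials. Their arrays of derivatives at the origin are closed under convolution and under merging coordinates (Brändén and Huh, 2020; Brändén et al., 2023). These arrays need not be eLC, and can fail by a factor exponential in the dimension (Gurvits, 2009, Example 3.1).
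- The related class of Chen and Wang (2026) has many closure properties, but on $\mathbb Z$ it contains only ultra-log-concave PMFs.

We answer the question affirmatively, with the exact eLC inequality and no correction factor. Section 2 gives the construction. Section 3 shows that the list of linear maps and reweightings cannot be enlarged, and Section 4 treats maximum likelihood. Background is collected in Appendix A and proofs in Appendix B.

## 2 A closed class of eLC distributions

### 2.1 Main result

A *log-concave sequence* is a function $r:\mathbb Z\to[0,\infty)$ whose support is a nonempty interval and which satisfies $r(z-1)r(z+1)\le r(z)^2$. We call a PMF $p$ on $\mathbb Z^d$ eLC if
$$p(z)\ \ge\ \prod_k p(z_k)^{\alpha_k} \tag{1}$$
whenever the lattice point $z=\sum_k\alpha_kz_k$ is a finite convex combination of lattice points. Appendix A.1 compares this with the definition by concave extensions.

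We consider four operations.

- **(O1)** Form $(Z,Z')$ from independent vectors $Z$ and $Z'$.
- **(O2)** Replace $Z$ by $MZ+b$, where $M$ and $b$ have integer entries and every column of $M$ has $\ell_1$-norm at most one.
- **(O3)** Multiply $p(z)$ by $\prod_jr_j(z_j)$, with each $r_j$ a log-concave sequence, and normalize. The total mass is required to be positive and finite.
- **(O4)** Pass to a PMF that is a pointwise limit.

Operation (O2) includes marginals, permutations, sign changes, and signed sums of disjoint groups of coordinates. With (O1) it gives convolution. Operation (O3) includes exponential tilting, truncation to boxes, and conditioning on the values of some coordinates.

For a density $f$ on $\mathbb R^d$, let $q_{f,\sigma}$ be the PMF of the lattice point nearest to $\sigma X$, where $X\sim f$.

**Theorem 2.1.** *There are classes $\mathcal C_d$ of PMFs on $\mathbb Z^d$, $d\ge1$, with the following properties.*

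*(a) Every member of $\mathcal C_d$ is eLC, and $\mathcal C_1$ consists of all log-concave PMFs on $\mathbb Z$.*

*(b) The family $(\mathcal C_d)_{d\ge1}$ is closed under (O1)–(O4).*

*(c) For every log-concave density $f$ on $\mathbb R^d$, there are $p_\sigma\in\mathcal C_d$ with $\|p_\sigma-q_{f,\sigma}\|_1=O(\sigma^{-1/4})$ as $\sigma\to\infty$. The implied constant depends on $f$.*

### 2.2 Definition of the class

For $\lambda\ge1$, call a log-concave sequence *$\lambda$-curved* if
$$r(z-1)r(z+1)\le(1-1/\lambda)\,r(z)^2\qquad\text{for all }z.$$
A Bernoulli PMF is $1$-curved, and $e^{-z^2/(2\tau)}$ is $(\tau+1)$-curved.

For $n\in\mathbb Z^m$ and $S\subset[m]=\{1,\dots,m\}$, write $n(S)=\sum_{i\in S}n_i$. A family of nonempty sets is *laminar* if any two members are nested or disjoint.

**Definition 2.1.** A *laminar weight* on $\mathbb Z^m$ is a function, not identically zero, of the form
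$$w(n)=\prod_{i=1}^m r_i(n_i)\prod_{S\in\mathcal L}r_S\big(n(S)\big).$$
Here $\mathcal L$ is laminar, all factors are log-concave sequences, and each $r_i$ has finite support. The weight *has parameters* $\lambda_1,\dots,\lambda_m$ if each $r_i$ is $\lambda_i$-curved. In that case we put
$$\Lambda_i=\lambda_i+4\sqrt{\lambda_i}.$$

**Definition 2.2.** Let $w$ be a laminar weight with parameters $\lambda_i$. Partition $[m]$ into blocks $B_0,B_1,\dots,B_d$, of which only $B_0$ may be empty, so that each $S\in\mathcal L$ lies in one block. Let $\pi:\mathbb R^m\to[0,\infty)$ be log-concave with positive, possibly infinite, integral. The PMF
$$p(z)\ \propto\sum_{n:\ n(B_j)=z_j,\ 1\le j\le d} w(n)\int_{\mathbb R^m}\exp\Big\{\theta\cdot n-\frac12\sum_i\Lambda_i\theta_i^2\Big\}\pi(\theta)\,d\theta \tag{2}$$
is called *basic*. The class $\mathcal C_d$ is the $\ell_1$-closure of the basic PMFs on $\mathbb Z^d$.

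The integral is finite, since $\log\pi$ is bounded above by an affine function. Thus the coordinates of a basic vector are conditionally independent given a continuous latent variable $\theta$. The laminar family records the sums and reweightings performed so far, and $B_0$ holds the discarded variables. Closure under the operations is built into the definition, and the substance lies in the next result.

**Theorem 2.2.** *Every basic PMF is eLC.*

The proof shows that each block contributes a factor that is jointly log-concave in $\theta$ and its integer argument. The Prékopa–Leindler inequality then removes $\theta$. Barvinok (2007) used an integral representation in this way to obtain (1), up to a correction factor, for numbers of contingency tables.

Joint log-concavity comes from two estimates. The first is an infinitesimal inequality, which is a form of the Hessian inequality for Lorentzian polynomials. We prove it directly by a discrete Bochner computation in the style of Boudou et al. (2006). The second bounds the change in a conditional covariance matrix when the conditioning sum moves by one. It allows the first to be integrated at a cost of only $4\sqrt{\lambda_i}$. Theorem 2.1(c) depends on this cost being of smaller order than $\lambda_i$.

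### 2.3 Members of the class

Our first result replaces nearest-point rounding by Gaussian smoothing.

**Proposition 2.1.** *Let $\sigma\ge1$, and let $X$ have a density $f$ on $\mathbb R^d$ such that $f(x)e^{|x|^2/(2\sigma^2)}$ is log-concave. If $\tau\ge4\sigma^{4/3}$, then the PMF*
$$p(z)\propto \mathbb E\exp\{-|z-X|^2/(2\tau)\}$$
*belongs to $\mathcal C_d$.*

A standard deviation of $2\sigma^{2/3}$ therefore suffices. It depends neither on $d$ nor on the number of operations applied afterwards.

**Proposition 2.2.** *Let $r_i$ be $\lambda_i$-curved, and let $J$ be symmetric with $0\preceq J\preceq\operatorname{diag}(1/\Lambda_i)$. If $\exp(z^TJz/2)\prod_ir_i(z_i)$ is summable, then its normalization belongs to $\mathcal C_d$.*

The condition is sharp to first order for large $\lambda_i$. Indeed, for truncated Gaussian factors $e^{-z^2/(2\tau)}$, log-concavity fails as soon as $J$ is a multiple of the identity larger than $1/\tau$.

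**Corollary 2.1.** *The following distributions belong to $\mathcal C_d$, for every $d$.*

*(a) The discrete Gaussian $p(z)\propto\exp\{-(z-\mu)^T\Sigma^{-1}(z-\mu)/2\}$, when the smallest and largest eigenvalues $\tau,\tau'>0$ of $\Sigma$ satisfy $\tau'\le\tau^{3/2}/7$.*

*(b) The law of $(s+\mathbf 1)/2$, where $s\in\{-1,1\}^d$ has PMF proportional to $\exp(s^TJs/2+h\cdot s)$, the eigenvalues of the symmetric matrix $J$ lie in an interval of length $1/20$, and $h$ is arbitrary.*

In (b), the numbers of positive spins in any disjoint sets of sites are therefore jointly eLC. In particular, the total number is log-concave. Both statements persist after conditioning on interval constraints for a laminar family of counts, provided each constrained set lies inside one of the chosen sets or outside all of them.

## 3 Operations that cannot be added

The maps in (O2) and the weights in (O3) are the only possible ones, for our family or any other.

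**Theorem 3.1.** *Let $(\mathcal D_d)$ be any family of classes of eLC PMFs that contains all log-concave PMFs on $\mathbb Z$ and is closed under (O1)–(O4).*

*(a) If an integer matrix $M$ maps $\mathcal D_d$ into $\mathcal D_k$, then every column of $M$ has $\ell_1$-norm at most one.*

*(b) Let $W:\mathbb Z^d\to[0,\infty)$ be nonzero. If reweighting by $W$ preserves $\mathcal D_d$ whenever the result can be normalized, then $W$ is a product of log-concave sequences.*

The full eLC class is also preserved by lattice automorphisms, restriction to convex sets, and powers (Jankowski and Tian, 2018, Proposition 2.3 and Lemma B.1). These properties have to be given up under much weaker assumptions than those of Theorem 3.1.

**Theorem 3.2.** *Let $\mathcal D$ be a class of eLC PMFs on $\mathbb Z^2$ whose first marginals are all log-concave. Suppose that for every Gaussian density $f$ on $\mathbb R^2$ there are $p_\sigma\in\mathcal D$ with $\|p_\sigma-q_{f,\sigma}\|_1\to0$. Then:*

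*(a) $\mathcal D$ is not closed under $(z_1,z_2)\mapsto(z_1+z_2,z_2)$.*

*(b) $\mathcal D$ is not closed under conditioning on convex sets.*

*(c) If $\mathcal D$ is closed under (O3), then for no $t>1$ is it closed under $p\mapsto p^t/\sum p^t$.*

## 4 Maximum likelihood and discussion

The class yields an estimator whose marginals, conditionals and convolutions all retain the shape constraint.

**Corollary 4.1.** *For an independent sample from $p_0\in\mathcal C_d$, the likelihood attains its maximum over $\mathcal C_d$. Almost surely, every sequence of maximizers converges to $p_0$ in $\ell_1$.*

We do not prove uniqueness of the maximizer or give an algorithm for it, and we have no intrinsic test for membership in $\mathcal C_d$. Nor do we know the least amount of smoothing that would suffice in Proposition 2.1.

Some familiar eLC distributions are necessarily excluded. For a nondegenerate multinomial vector, $Z_1-Z_2-\dots-Z_d$ has fixed parity, so no family of eLC PMFs closed under (O2) can contain it.

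# Appendices

## A Appendix: some background from convex analysis

### A.1 Discrete

Condition (1) says that $-\log p$ agrees on $\mathbb Z^d$ with its convex envelope. Equivalently, $-\log p$ has a convex extension with values in $(-\infty,\infty]$. This is the convention of Gurvits (2009) and Fradelizi et al. (2024). Jankowski and Tian (2018) also require the extension to be closed, which makes no difference when the support is finite or is all of $\mathbb Z^d$.

Condition (1) passes to pointwise limits, and for $d=1$ it is ordinary log-concavity. Pointwise convergence of PMFs to a PMF is equivalent to $\ell_1$-convergence, by Scheffé's lemma.

The convolution of two finitely supported log-concave sequences is log-concave (Keilson and Gerber, 1971). A log-concave sequence $r$ satisfies
$$r(x')r(y')\ge r(x)r(y)\quad\text{if } x',y'\in[x,y]\text{ and }x'+y'=x+y. \tag{3}$$

### A.2 Continuous

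**Theorem A.1.** (Prékopa–Leindler inequality; see Barvinok, 2007, (1.1.2)) *Let $\alpha_1,\dots,\alpha_K>0$ sum to one. If measurable functions $F,F_k\ge0$ on $\mathbb R^m$ satisfy $F(\sum_k\alpha_k\theta_k)\ge\prod_kF_k(\theta_k)^{\alpha_k}$ for all $\theta_1,\dots,\theta_K$, then $\int F\ge\prod_k(\int F_k)^{\alpha_k}$.*

**Theorem A.2.** (Rockafellar, 1970, Theorem 12.2) *Let $\varphi:\mathbb R^m\to\mathbb R$ be concave, and put $\varphi^*(y)=\sup_\theta\{\varphi(\theta)-y\cdot\theta\}$. Then $\varphi(\theta)=\inf_y\{\varphi^*(y)+y\cdot\theta\}$.*

We also use the standard fact that a log-concave density is bounded by $Ce^{-c|x|}$ for some $c,C>0$.

## B Appendix: Proofs

### B.1 Proofs from Section 2.2

For a laminar weight $w$, put
$$c(z)=\sum_{n([m])=z}w(n),\qquad I=\{z:c(z)>0\}.$$
For $z\in I$, let $\mu_z$ be the law $w(n)/c(z)$ on $\{n([m])=z\}$, let $\Sigma_z$ be its covariance matrix, and set
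$$\kappa_z=1-\frac{c(z-1)c(z+1)}{c(z)^2}.$$

The first two lemmas use induction on $m$. If $m\ge2$, choose a maximal proper subset of $[m]$ among the singletons and the members of $\mathcal L$. Splitting $[m]$ into this set and its complement gives
$$w(n)=r\big(n([m])\big)\,w_1(n^{(1)})\,w_2(n^{(2)}), \tag{4}$$
where $w_1,w_2$ are laminar weights and $r$ is log-concave. If $a$ and $b$ are the sequences associated with $w_1$ and $w_2$, then $c=r\cdot(a*b)$. The factor $r$ restricts $I$ to a subinterval and leaves the remaining laws $\mu_z$ unchanged. It can only increase $\kappa_z$.

The first lemma is an iterated form of the monotonicity theorem of Efron (1965).

**Lemma B.1.** *The sequence $c$ is log-concave. If $z,z+1\in I$, then $N\sim\mu_z$ and $N'\sim\mu_{z+1}$ can be coupled so that $N'-N\in\{e_1,\dots,e_m\}$.*

*Proof.* The case $m=1$ is immediate, and log-concavity follows by induction from (4).

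For the coupling we may take $r=1$. Let $Y$ and $Y'$ be the sum of the first group of coordinates under $\mu_z$ and $\mu_{z+1}$. Their PMFs are proportional to $a(y)b(z-y)$ and $a(y)b(z+1-y)$. By (3), $Y'$ dominates $Y$ in likelihood ratio order, and hence stochastically. Interchanging the groups shows that $z+1-Y'$ dominates $z-Y$. The quantile coupling therefore satisfies $Y\le Y'\le Y+1$.

Given $(Y,Y')$, the sum of one group is unchanged and the sum of the other increases by one. Use identical configurations in the former group and the induction hypothesis in the latter. ∎

From now on $w$ has parameters $\lambda_1,\dots,\lambda_m$. For $\eta\in\mathbb R^m$, write
$$L=\sum_i\lambda_i\eta_i^2,\qquad R=\sum_i\sqrt{\lambda_i}\,\eta_i^2,\qquad g_z=\mathbb E_{\mu_z}(\eta\cdot N),\qquad h_z=L-\eta^T\Sigma_z\eta .$$

**Lemma B.2.** *We have $h_z\ge0$ on $I$. If $z,z+1\in I$, then*
$$(g_{z+1}-g_z)^2\le\kappa_{z+1}h_z\qquad\text{and}\qquad(g_{z+1}-g_z)^2\le\kappa_zh_{z+1}. \tag{5}$$
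*Moreover, $\operatorname{Var}(\eta\cdot N)\le L$ under the law proportional to $w$.*

*Proof.* The second inequality in (5) is the first applied to $w(-n)$.

Consider triples $(c,g,h)$, where $c$ is a finitely supported log-concave sequence and $g,h$ are functions on its support. Call such a triple *admissible* if $h\ge0$ and the first inequality in (5) holds. For $m=1$ we have $g_z=\eta_1z$, $h_z=\lambda_1\eta_1^2$ and $\kappa_z\ge1/\lambda_1$, so the triple is admissible. The factor $r$ in (4) preserves admissibility. It remains to treat convolution.

Let $(a,g^a,h^a)$ and $(b,g^b,h^b)$ be admissible, with curvatures $\kappa^a$ and $\kappa^b$. For $u\in\mathbb Z^2$ put $W(u)=a(u_1)b(u_2)$. Its support $Q$ is a rectangle, which we translate so that its lower left corner is the origin. On $Q$, put
$$G(u)=g^a_{u_1}+g^b_{u_2},\qquad H(u)=h^a_{u_1}+h^b_{u_2}.$$
Let $Q_z=\{u\in Q:u_1+u_2=z\}$, and let $\mathbb E_z$ and $\operatorname{Var}_z$ refer to the law proportional to $W$ on $Q_z$. By the conditional variance formula, we must prove admissibility of
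$$c=a*b,\qquad g_z=\mathbb E_zG,\qquad h_z=\mathbb E_zH-\operatorname{Var}_zG .$$

If $z=\max I$, then $Q_z$ is a single point and $h_z\ge0$. Suppose now that $z,z+1\in I$. Fix $s\in\mathbb R$ and put $\rho=c(z+1)/c(z)$.

*A flow from $Q_z$ to $Q_{z+1}$.* Nearest-neighbour edges make $Q_z\cup Q_{z+1}$ a path. Prescribe
$$\text{outflow }\ W(u)\{s\rho+g_z-G(u)\}\ \text{ at }u\in Q_z,\qquad\text{inflow }\ sW(v)\ \text{ at }v\in Q_{z+1}.$$
Both totals equal $s\,c(z+1)$, so some real-valued flow on the path realizes them. Let $U(u)$ and $V(u)$ be its values on the edges from $u$ to $u+e_1$ and to $u+e_2$. Terms belonging to missing edges are taken to be zero.

Admissibility of the first triple gives
$$W(u)h^a_{u_1}-2U(u)\,(g^a_{u_1+1}-g^a_{u_1})+\frac{U(u)^2\kappa^a_{u_1+1}}{W(u)}\ \ge\ 0, \tag{6}$$
and there is a similar inequality for $b$ and $V$. We add these inequalities over $u\in Q_z$.

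*The linear terms.* The sum over edges of the flow times the increment of $G$ is
$$\sum_{Q_{z+1}}sWG-\sum_{Q_z}(U+V)G=s\,c(z+1)(g_{z+1}-g_z)+c(z)\operatorname{Var}_zG. \tag{7}$$

*The quadratic terms.* Their sum is
$$\sum_{Q_z}\frac{(U+V)^2}{W}-T=c(z)\{s^2\rho^2+\operatorname{Var}_zG\}-T, \tag{8}$$
where
$$T=\sum_{u\in Q_z}\frac{U^2(1-\kappa^a_{u_1+1})+2UV+V^2(1-\kappa^b_{u_2+1})}{W}.$$

We claim that $T\ge s^2c(z+2)$. At $v\in Q_{z+1}$, write the inflow from $v-e_1$ as $x(v)W(v)$. The inflow from $v-e_2$ is then $\{s-x(v)\}W(v)$. In particular, $x(v)=0$ if $v_1=0$, and $x(v)=s$ if $v_2=0$. Since $W$ is a product,
$$T=\sum_{u\in Q_z}\Big[x(u+e_1)^2W(u+2e_1)+2x(u+e_1)\{s-x(u+e_2)\}W(u+e_1+e_2)+\{s-x(u+e_2)\}^2W(u+2e_2)\Big].$$

Take $y\in Q_{z+2}$ with $y_1,y_2\ge1$, and put $\alpha=x(y-e_1)$ and $\beta=x(y-e_2)$. The coefficient of $W(y)$ in $T$ is
$$\alpha^2+2\beta(s-\alpha)+(s-\beta)^2=s^2+(\alpha-\beta)^2 .$$
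This remains correct when $y_1=1$ or $y_2=1$, because the missing term is then zero. If $y_1=0$ or $y_2=0$, the coefficient is exactly $s^2$. The claim follows.

Combining (6)–(8) with the claim and dividing by $c(z)$, we obtain
$$h_z-2s\rho\,(g_{z+1}-g_z)+s^2\rho^2\kappa_{z+1}\ge0\qquad\text{for every }s\in\mathbb R.$$
This gives $h_z\ge0$ and the first inequality in (5), completing the induction.

For the last assertion, convolve the triple of $w$ with the admissible triple $(\mathbf 1_{-I},0,0)$. The new function $h$ at the point $0$ equals $L-\operatorname{Var}(\eta\cdot N)$, and it is nonnegative. ∎

The entries of $\Sigma_z$ can be of order $\lambda_i$. The next lemma shows that their increments are much smaller.

**Lemma B.3.** *If $z,z+1\in I$, then $|\eta^T(\Sigma_{z+1}-\Sigma_z)\eta|\le4R$.*

*Proof.* Put $D=\Sigma_{z+1}-\Sigma_z$. Since $D$ is symmetric and $2|\eta_i\eta_l|\le\eta_i^2+\eta_l^2$, it suffices to show that $\sum_l|D_{il}|\le4\sqrt{\lambda_i}$ for each $i$. Fix $i$ and $\xi\in[-1,1]^m$. Let $J_z$ be the support of $N_i$ under $\mu_z$, and put
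$$F_z(y)=\mathbb E_{\mu_z}(\xi\cdot N\mid N_i=y),\qquad y\in J_z.$$
Lemma B.1, applied to $w(n)\mathbf 1\{n_i=y\}$, gives
$$|F_{z+1}(y)-F_z(y)|\le1,\qquad y\in J_z\cap J_{z+1}. \tag{9}$$

To vary $y$, we exchange the roles of coordinate $i$ and the total. Introduce a coordinate $n_0$ fixed at $-z$, so that $n_0+\dots+n_m=0$. In each factor of $w$ whose set $S$ contains $i$, including the factor $r_i$, replace $n(S)$ by $-n(S^c)$. The complement is taken in $\{0,\dots,m\}$.

These complements form a chain. A set of the original family that avoids $i$ is contained in $S$ or is disjoint from it, so it is disjoint from $S^c$ or contained in it. We have therefore written a laminar weight in the coordinates other than $i$, and their total is $-n_i$. By Lemma B.1, $J_z$ is an interval and
$$|F_z(y+1)-F_z(y)|\le2,\qquad y,y+1\in J_z. \tag{10}$$
The same holds at $z+1$.

Let $(Y,Y')$ be the $i$th coordinates in the coupling of $\mu_z$ and $\mu_{z+1}$ from Lemma B.1. Then $Y'-Y\in\{0,1\}$. Suppose that, with positive probability, both $Y\notin J_{z+1}$ and $Y'\notin J_z$. On that event $Y=\max J_z$ and $Y'=Y+1=\min J_{z+1}$. This forces both variables to be constant, so the $i$th row of $D$ vanishes.

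In every other case, (9) and (10) give $|F_{z+1}(Y')-F_z(Y)|\le3$ almost surely. Now
$$(D\xi)_i=\operatorname{Cov}\{Y',\,F_{z+1}(Y')-F_z(Y)\}+\operatorname{Cov}\{Y'-Y,\,F_z(Y)\}.$$
By Lemma B.2, both $Y$ and $Y'$ have variance at most $\lambda_i$. By (10), the variance of $F_z(Y)$ is at most $4\lambda_i$, while that of $Y'-Y$ is at most $1/4$. Hence
$$|(D\xi)_i|\le3\sqrt{\lambda_i}+\sqrt{\lambda_i}.$$
Maximizing over $\xi$ completes the proof. ∎

For $z\in I$ and $\theta\in\mathbb R^m$, define
$$\psi_z(\theta)=\log\sum_{n([m])=z}w(n)e^{\theta\cdot n},\qquad\varphi_z(\theta)=\psi_z(\theta)-\frac12\sum_i\Lambda_i\theta_i^2 .$$
Put $\varphi_z=-\infty$ for $z\notin I$.

**Lemma B.4.** *There is a concave function $\Phi:\mathbb R^m\times\mathbb R\to[-\infty,\infty)$ with $\Phi(\theta,z)=\varphi_z(\theta)$ for all $z\in\mathbb Z$. Also, $\log\sum_ze^{\varphi_z(\theta)}$ is concave in $\theta$.*

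*Proof.* The tilted weight $w(n)e^{\theta\cdot n}$ is laminar with the same parameters, so Lemmas B.2 and B.3 apply at every $\theta$. The gradient and Hessian of $\psi_z$ are the mean and covariance of the tilted law $\mu_z$. Since $\Lambda_i\ge\lambda_i$, Lemma B.2 shows that each $\varphi_z$, $z\in I$, is concave. Its last assertion gives the concavity of $\log\sum_ze^{\varphi_z}$.

We next prove that, whenever $z-1,z+1\in I$,
$$\varphi_{z-1}(\theta-\eta)+\varphi_{z+1}(\theta+\eta)\le2\varphi_z(\theta). \tag{11}$$
Put $f_0(t)=\psi_z(\theta+t\eta)$ and $f_\pm(t)=\psi_{z\pm1}(\theta+t\eta)$. Define
$$u=f_0-f_-,\qquad v=f_+-f_0,\qquad k=u-v\ge0.$$
Lemma B.3 gives $|u''|,|v''|\le4R$, and hence $|k''|\le8R$.

At the tilt $\theta+t\eta$ we have $\kappa_z=1-e^{-k(t)}\le k(t)$. The two inequalities in (5) therefore give $(u')^2\le k(L-f_-'')$ and $(v')^2\le k(L-f_+'')$, with all factors nonnegative. By the arithmetic–geometric mean inequality,
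$$f_-''\le L+k-2u',\qquad f_+''\le L+k-2v'.$$

Insert these bounds into Taylor's formula with integral remainder for $f_-(-1)$ and $f_+(1)$. This yields
$$\begin{aligned}f_-(-1)+f_+(1)-2f_0(0)\le{}&L+\Big[\int_{-1}^1(1-|t|)k(t)\,dt-k(0)\Big]\\&+\Big[v'(0)-2\int_0^1(1-t)v'(t)\,dt\Big]\\&+\Big[u'(0)-2\int_{-1}^0(1+t)u'(t)\,dt\Big].\end{aligned}$$

Since $k(t)\le k(0)+k'(0)t+4Rt^2$, the first bracket is at most $2R/3$. Since $|v'(t)-v'(0)|\le4R|t|$, the second is at most $4R/3$, and the same bound holds for the third. The right side is thus at most
$$L+\tfrac{10}{3}R\le L+4R=\sum_i\Lambda_i\eta_i^2,$$
which proves (11).

For $z\in I$, the function $\varphi_z^*(y)=\sup_\theta\{\varphi_z(\theta)-y\cdot\theta\}$ is finite, because $\psi_z$ grows at most linearly. By (11), it is a concave sequence in $z$ for each $y$. Let $\varphi^*(y,\zeta)$ be its piecewise linear interpolation for $\zeta\in\operatorname{conv}I$, and set
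$$\Phi(\theta,\zeta)=\inf_y\{\varphi^*(y,\zeta)+y\cdot\theta\},$$
with $\Phi=-\infty$ when $\zeta\notin\operatorname{conv}I$. As an infimum of concave functions, $\Phi$ is concave. By Theorem A.2, it equals $\varphi_z(\theta)$ at $\zeta=z$. ∎

*Proof of Theorem 2.2.* The weight $w$ is a product of laminar weights, one on each block. Apply the first assertion of Lemma B.4 to $B_1,\dots,B_d$, and the second to $B_0$. Then (2) becomes
$$p(z)\propto\int F(\theta,z)\,d\theta,\qquad F(\theta,\zeta)=\pi(\theta)\exp\Big\{\Phi_0(\theta_{B_0})+\sum_{j=1}^d\Phi_j(\theta_{B_j},\zeta_j)\Big\},$$
where $\Phi_0,\dots,\Phi_d$ are concave. Thus $F$ is log-concave on $\mathbb R^m\times\mathbb R^d$. If $z=\sum_k\alpha_kz_k$, then Theorem A.1, applied to $F(\cdot,z)$ and the functions $F(\cdot,z_k)$, gives (1). ∎

### B.2 Proofs from Section 2.3

Restricting a $\lambda$-curved sequence to a subinterval of its support keeps it $\lambda$-curved. Take singleton blocks in (2), truncate the factors $r_i$, and pass to the limit. We find that $\mathcal C_d$ contains every PMF of the form
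$$p(z)\propto\prod_ir_i(z_i)\int\exp\Big\{\theta\cdot z-\frac12\sum_i\Lambda_i\theta_i^2\Big\}\pi(\theta)\,d\theta, \tag{12}$$
where the $r_i$ are $\lambda_i$-curved and may have infinite support. For Gaussian factors we use $\lambda=\tau+1$ and the bound
$$\Lambda=\tau+1+4\sqrt{\tau+1}\le\tau+7\sqrt\tau,\qquad\tau\ge1. \tag{13}$$

*Proof of Proposition 2.1.* Write $f(x)=f_0(x)e^{-|x|^2/(2\sigma^2)}$, with $f_0$ log-concave. Substituting $x=\tau\theta$ gives
$$p(z)\propto e^{-|z|^2/(2\tau)}\int\exp\Big\{\theta\cdot z-\frac12\Big(\tau+\frac{\tau^2}{\sigma^2}\Big)|\theta|^2\Big\}f_0(\tau\theta)\,d\theta .$$
The assumption on $\tau$ implies $\tau^2/\sigma^2\ge8\sqrt\tau$. By (13), $p$ has the form (12). ∎

*Proof of Proposition 2.2.* By truncation we may assume that each $r_i$ has finite support. Let $A=\operatorname{diag}(\Lambda_i)$. Replacing $J$ by $(1-\delta)J+\delta A^{-1}$ and letting $\delta\downarrow0$, we may also assume that $J$ is positive definite. Then
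$$e^{z^TJz/2}\propto\int\exp\{\theta\cdot z-\theta^TJ^{-1}\theta/2\}\,d\theta .$$
Since $J^{-1}\succeq A$, this gives (12) with $\pi(\theta)=\exp\{-\theta^T(J^{-1}-A)\theta/2\}$. ∎

This Gaussian representation, and the spectral shift in the next proof, follow their use for spin systems by Bauerschmidt and Bodineau (2019).

*Proof of Corollary 2.1.* (a) The hypothesis forces $\tau\ge49$. Take $r_i(z)$ to be an exponential tilt of $e^{-z^2/(2\tau)}$, and put $J=\tau^{-1}\mathrm{Id}-\Sigma^{-1}$. The eigenvalues of $J$ are nonnegative and at most
$$\frac1\tau-\frac7{\tau^{3/2}}\le\frac1{\tau+7\sqrt\tau}.$$
Now apply (13) and Proposition 2.2.

(b) Adding a multiple of the identity to $J$ does not change the law, so assume $0\preceq J\preceq\mathrm{Id}/20$. In the variables $z=(s+\mathbf 1)/2$ the interaction matrix is $4J\preceq\mathrm{Id}/5$. The linear terms are absorbed by Bernoulli factors, for which $\lambda_i=1$ and $\Lambda_i=5$. Proposition 2.2 applies. ∎

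### B.3 Proofs from Section 2.1

*Proof of Theorem 2.1.* (a) Theorem 2.2 and passage to the limit in (1) show that all members are eLC. Conversely, let $p$ be a log-concave PMF on $\mathbb Z$. The sequence $p(z)e^{-z^2/(2\tau)}$ is $(\tau+1)$-curved, so its normalization lies in $\mathcal C_1$ by Proposition 2.2 with $J=0$. Let $\tau\to\infty$.

(b) We first check that basic PMFs are closed under (O1)–(O3). For (O1), take the disjoint union of the index sets and the product of the two functions $\pi$. For (O3), add $B_1,\dots,B_d$ to $\mathcal L$ with the new weights, multiplying factors that belong to the same set. The family remains laminar.

Every map in (O2) is composed of the following steps.

- To permute coordinates, relabel the blocks.
- To delete a coordinate, join its block to $B_0$.
- To replace two coordinates by their sum, join their blocks.
- To change the sign of coordinate $j$, replace $(n_i,\theta_i)$ by $(-n_i,-\theta_i)$ for all $i\in B_j$. Each set of $\mathcal L$ lies in one block, so each factor is reflected or unchanged.
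- To append a constant coordinate $b$, add a singleton block with factor $\mathbf 1_{\{b\}}$, and let $\pi$ be constant in the new variable.

Each step preserves the form (2).

Operations (O1) and (O2) are continuous in $\ell_1$. So is (O3) for finitely supported weights, at any PMF where the normalizing constant is positive. These operations therefore preserve the closure. General weights in (O3) follow by truncation, and (O4) holds by definition.

(c) Let $\sigma\ge1$ and $\varepsilon=\sigma^{-1/4}$. Let $X_\varepsilon$ have density $f_\varepsilon\propto f(x)e^{-\varepsilon|x|^2/2}$. Since $f$ has a finite second moment, $\|f_\varepsilon-f\|_1=O(\varepsilon)$.

The vector $\sigma X_\varepsilon$ satisfies the hypothesis of Proposition 2.1 with scale $\sigma/\sqrt\varepsilon=\sigma^{9/8}$. Take $\tau=4\sigma^{3/2}$, and let $F$ be the density of $\sigma X_\varepsilon+\sqrt\tau\,\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. The normalized restriction $p_\sigma$ of $F$ to $\mathbb Z^d$ belongs to $\mathcal C_d$.

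Because $f$ is unimodal on coordinate lines and decays exponentially,
$$\|f(\cdot-y)-f\|_1\le2\sum_i|y_i|\int\sup_{x_i}f(x)\,dx_{-i}=O(|y|).$$
As $\sqrt\tau/\sigma=2\varepsilon$, the law of $X_\varepsilon+(\sqrt\tau/\sigma)\Gamma$ is within $O(\varepsilon)$ of $f$ in total variation. Rounding cannot increase this distance. Hence the PMF $\bar F(z)=\int_{z+[-1/2,1/2)^d}F$ satisfies $\|\bar F-q_{f,\sigma}\|_1=O(\varepsilon)$.

Finally, consider a univariate Gaussian density with variance $\tau$ and any mean. The $\ell_1$-distance between its lattice values and its cell integrals is at most its variation, $2/\sqrt{2\pi\tau}$. Taking products and then averaging over $X_\varepsilon$ gives
$$\sum_z|F(z)-\bar F(z)|=O(\tau^{-1/2}).$$
Normalizing $F$ adds an error no larger than this. The three estimates prove (c). ∎

### B.4 Proofs from Section 3

*Proof of Theorem 3.1.* (a) Let $\beta$ be a fair Bernoulli variable. The vector $\beta e_j$ belongs to $\mathcal D_d$, and its image is $\beta M_j$, where $M_j$ is the $j$th column. A signed sum of the coordinates of this image is $\beta\|M_j\|_1$. It is log-concave only if $\|M_j\|_1\le1$.

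(b) Let $B$ be a finite box meeting the support of $W$. Starting from the uniform distribution on $B$, we see that $\mathcal D_d$ contains the normalization of $\{W(z)e^{s\cdot z}\}^k\mathbf 1_B(z)$, for every $s\in\mathbb R^d$ and every integer $k\ge1$.

Take $B$ to be a unit square in coordinates $i,j$, on which $W$ has values $W_{00},W_{10},W_{01},W_{11}$. If $W_{00}W_{11}>W_{10}W_{01}$, choose $s$ so that the tilted values at $00$ and $11$ are equal and exceed the other two. Letting $k\to\infty$ gives the uniform distribution on that diagonal. Then $Z_i+Z_j$ has a gap, a contradiction. The reverse inequality is excluded by $Z_i-Z_j$. Thus
$$W_{00}W_{11}=W_{10}W_{01}\quad\text{on every unit square.} \tag{14}$$

Next let $u\ne v$ belong to the support, and let $B$ be the box they span. On $B$, the function $\|z-u\|_1$ is a map of type (O2). Its law under $W\mathbf 1_B$ therefore has no gaps, so some neighbour of $u$ in $B$ belongs to the support. Repeating this gives a monotone lattice path from $u$ to $v$ inside the support.

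By (14), interchanging two consecutive steps keeps the path inside the support. Hence the support contains all of $B$, and so it is a product of intervals. On this product, (14) says that the mixed second differences of $\log W$ vanish. Thus $W=\prod_jr_j(z_j)$. Restriction to coordinate segments shows that each $r_j$ is log-concave. ∎

*Proof of Theorem 3.2.* Take
$$f(x)\propto e^{-x^TQx/2},\qquad Q=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},$$
and let $\sigma$ run through the integers. Fix $K>0$. For large $\sigma$, the PMF $p_\sigma$ gives positive mass to each of the four regions $\{\pm z_1>K\sigma,\ \pm z_2>K\sigma\}$. By (1), it is then positive at every lattice point of $[-K\sigma,K\sigma]^2$.

(a) Choose $p\in\mathcal D$ with $p(0,0),p(0,1)\ge\delta>0$. Closure under the shear would make $Z_1+kZ_2$ log-concave for every $k\ge1$. Its PMF is at least $\delta$ at $0$ and $k$, and hence at all points between them. This is impossible for large $k$.

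(b) Condition $p_\sigma$ on the segment from $(0,0)$ to $(2,1)$. The first marginal has support $\{0,2\}$.

(c) Suppose that $\mathcal D$ is closed under the power $t>1$, and hence under the powers $T=t^k$. Let $p\in\mathcal D$ be positive on $\{a-1,a,a+1\}\times\{b,b+1\}$. Restrict to this box and tilt the second coordinate, so that the resulting PMF satisfies $\tilde p(a,b)=\tilde p(a,b+1)$. Log-concavity of the first marginal of $\tilde p^{\,T}$ gives
$$\{\tilde p(a-1,b)\,\tilde p(a+1,b+1)\}^T\le4\{\tilde p(a,b)\,\tilde p(a,b+1)\}^T .$$
Let $T\to\infty$ and undo the tilt. With $u=(1,0)$, $v=(1,1)$ and $z=(a-1,b)$, we obtain
$$p(z)p(z+u+v)\le p(z+u)p(z+v).$$

Fix $x\in\mathbb R^2$, and let $[\sigma x]$ be the lattice point nearest to $\sigma x$. For large $\sigma$, multiply this inequality for $p_\sigma$ over the points $z=[\sigma x]+iu+jv$, $0\le i,j<\sigma$. The product telescopes. Writing $f_\sigma(x)=\sigma^2p_\sigma([\sigma x])$, we get
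$$f_\sigma(x)f_\sigma(x+u+v)\le f_\sigma(x+u)f_\sigma(x+v).$$
Since $f_\sigma\to f$ in $L^1$, a subsequence converges almost everywhere. The same inequality therefore holds for $f$ at some $x$, which means that $u^TQv\ge0$. But $u^TQv=-1$. ∎

### B.5 Proofs from Section 4

*Proof of Corollary 4.1.* Conditioning on the smallest box containing the sample cannot reduce a positive likelihood. The members of $\mathcal C_d$ supported on this box form a compact set that contains the uniform PMF. Hence a maximizer $\hat p_n$ exists.

The marginals of $p_0$ are log-concave, so they have finite entropy, and therefore $H(p_0)<\infty$. If $\bar p_n$ is the empirical PMF, then
$$\mathrm{KL}(\bar p_n\|\hat p_n)\le\mathrm{KL}(\bar p_n\|p_0)=-H(\bar p_n)-\frac1n\sum_{k=1}^n\log p_0(Z_k).$$
By Fatou's lemma and the strong law of large numbers, the right side tends to zero almost surely. Pinsker's inequality and $\|\bar p_n-p_0\|_1\to0$ finish the proof. ∎
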